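# A Counting Proof for Median Proxy Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population on a line is represented by $n$ randomly sampled agents. Each voter hands her vote to the nearest agent, and the weighted median is chosen. Cohensius, Mannor, Meir, Meirom and Orda showed that for symmetric populations the mean squared distance from the true median is $O(1/n^2)$. Their proof assumes bounded support and a density bounded away from zero near the median.

We prove this bound by counting, under the same two assumptions and without symmetry. Up to a constant factor, the loss is at most the probability that two extra voters are both closer to the median than all $n$ agents, and this probability is $1/\binom{n+2}{2}$. One further inequality handles unbounded support. For a population with a density, the rate holds exactly when the mass within distance $t$ of the median is $\Omega(t)$ as $t\to0$ and some absolute moment of positive order is finite.

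## 1 Introduction

In 1967, Tullock proposed giving each representative as many votes as she has supporters [13]. A few years later, Mueller et al. [9] studied representatives who are chosen by lot. Cohensius et al. [5] combined the two ideas in a model of *proxy voting*, in which a random sample of agents votes and everyone else follows the closest agent.

Their main theorem [5, Theorem 4] concerns the Median mechanism. The ordinary sample median typically has mean squared error of order $1/n$. With proxies this drops to $O(1/n^2)$, for symmetric populations with bounded support and a density bounded away from zero near the median. The original proof cuts the range of the error into $2n$ pieces, separates near pieces from far ones, applies exponential estimates and sums a series.

Can the exponent 2 be explained without such a calculation? In this paper we show that it counts the members of a pair. The median voter always gets her favorite agent. If that agent is at distance $D$ from her, then a newcomer drawn from the population is closer with probability at least $cD$, for a constant $c>0$. Two newcomers are both closer with probability at least $c^2D^2$. But among $n+2$ random people, all pairs are equally likely to be her top two. Hence $c^2\,\mathbb E[D^2]\le 1/\binom{n+2}{2}$.

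### 1.1 Contribution and Structure

Section 3 turns the last paragraph into a complete proof for bounded support (Lemma 1 and Theorem 2). It needs neither symmetry nor the distribution of the error, and it evaluates no integral or series. For the Uniform distribution it gives the exact loss. We also recall why strategic participation leaves the loss unchanged.

The model of [5] allows infinite intervals, although the proof there does not cover them. Section 4 extends our proof to this case, assuming that the loss is finite for at least one sample size. We then show that the conditions we use are necessary. This determines the densities for which the $O(1/n^2)$ bound, conjectured for all distributions in [5, Conjecture 3], is true.

No result of [5] is used as a black box. Section 5 compares the proof with the standard nearest-neighbor calculation and credits its ingredients, and Table 1 lists the results.

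## 2 Preliminaries

The population is given by a probability density $f$ on $\mathbb R$ with cumulative distribution function $F$. Its median is $x^*=\min\{x:F(x)\ge\frac12\}$. The positions $S_N=\{s_1,\dots,s_n\}$ of the *agents* are drawn independently from $f$. With probability 1 the positions are distinct, and so are their distances from $x^*$. We ignore the exceptional event.

**Proxies and weights.** Every voter follows the nearest active agent, with ties going to the left. The *weight* of an agent is the mass of her followers. The outcome $\mathbf{md}^P(S_N)$ is the position of the leftmost agent who, together with the agents to her left, has weight at least $\frac12$. We call this agent the *winner*. All agents are active, except in Section 3.2.

**Evaluation.** The *loss* is
$$\mathcal L^P(n)=\mathbb E\big[(\mathbf{md}^P(S_N)-x^*)^2\big].$$
A bound $O(1/n^2)$ refers to all sufficiently large $n$, with constants that may depend on $f$.

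**Mass near the median.** Let
$$p(t)=\Pr_{z\sim f}\big(|z-x^*|<t\big).$$
For $c,r>0$, we call $f$ *$(c,r)$-dense* if
$$p(t)\ge ct\qquad\text{for all }0\le t\le r. \tag{1}$$

The proof in [5] assumes that $f\ge\alpha>0$ on $[x^*-\epsilon,x^*+\epsilon]$ for some $\epsilon>0$. This implies (1) for every $r\ge\epsilon$, with $c=2\alpha\epsilon/r$, since
$$p(t)\ge2\alpha\min\{t,\epsilon\}\ge\frac{2\alpha\epsilon}{r}\,t\qquad(0\le t\le r). \tag{2}$$

## 3 Median Voting on an Interval

### 3.1 Random participation

We first locate the winner. The statement is [5, Lemma 1], and we prove it directly from the definition.

**Lemma 1.** *For any density $f$, the winner is the active agent nearest to $x^*$.*

*Proof.* The followers of the winner form an interval with endpoints $u<v$, possibly infinite. The agents to her left have total weight $F(u)$, and adding her own weight gives $F(v)$. By the definition of the winner, $F(u)<\frac12\le F(v)$. Thus $u<x^*\le v$, so the voter at $x^*$ follows the winner. ∎

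Consequently $\mathcal L^P(n)=\mathbb E[D_n^2]$, where $D_n=\min_{i\le n}|s_i-x^*|$.

**Theorem 2.** *If $f$ is $(c,r)$-dense and supported in $[x^*-r,x^*+r]$, then for every $n\ge1$,*
$$\mathcal L^P(n)\le\frac{2}{c^2(n+1)(n+2)}.$$

*Proof.* Draw two extra voters independently from $f$, and consider the event that both are closer to $x^*$ than all $n$ agents. Given the agents, its probability is $p(D_n)^2$. On the other hand, the $n+2$ people are i.i.d., so each pair of them is equally likely to be the two closest to $x^*$. Therefore
$$\mathbb E\big[p(D_n)^2\big]=\binom{n+2}{2}^{-1}. \tag{3}$$
Since $D_n\le r$, condition (1) gives $cD_n\le p(D_n)$. Square and take expectations. ∎

By (2), Theorem 2 applies to every density with bounded support that is bounded away from zero near its median. This proves the theorem of [5] under the assumptions of its original proof, for symmetric and asymmetric $f$ alike. Note that identity (3) holds for every density.

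The constant in Theorem 2 is attained.

**Corollary 3.** *Let $f$ be supported in $[-1,1]$, symmetric about $0$ and weakly single-peaked. Then $\mathcal L^P(n)\le\frac{2}{(n+1)(n+2)}$, with equality for the Uniform distribution on $[-1,1]$.*

*Proof.* Here $p$ is concave on $[0,1]$, with $p(0)=0$ and $p(1)=1$. So $p(t)\ge t$, and Theorem 2 applies with $c=r=1$. In the Uniform case $p(D_n)=D_n$, and (3) is the claimed equality. ∎

For these distributions, the corollary improves on the bounds $4/n^2$ (Uniform) and $7/n^2$ (single-peaked) stated in [5].

### 3.2 Strategic participation

Now let each agent choose whether to be active. She wants the outcome to be close to her position, and she stays inactive when indifferent. If nobody is active there is no decision, which she likes less than obtaining her own position. Let $\mathcal L^{P+L}(n)$ be the loss in pure Nash equilibrium.

The next statement and its argument come from [5, Theorem 6]. We include them because they carry all our bounds over to this setting.

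**Proposition 4.** *For any density $f$, the unique equilibrium has a single active agent, the agent $j^*$ nearest to $x^*$. It can be reached from every state by best replies. In particular, $\mathcal L^{P+L}(n)=\mathcal L^P(n)$.*

*Proof.* By Lemma 1, agent $j^*$ obtains her own position exactly when she is active, so being active is strictly dominant for her. Once she is active, no other agent affects the outcome, so all the others prefer to be inactive. From any state, let $j^*$ join if necessary, and then let the others leave one at a time. ∎

## 4 Median Voting on the Whole Line

### 4.1 Removing the bound on the support

The proof of Theorem 2 uses bounded support only to keep the error below $r$. In general, we can set aside a fixed number of agents to control large errors, and apply the count to the rest.

**Theorem 5.** *If $f$ is $(c,r)$-dense, then for all $n,k\ge1$,*
$$\mathcal L^P(n+k)\le\frac{2\,\big(1+\mathcal L^P(k)/r^2\big)}{c^2(n+1)(n+2)}.$$
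*In particular, for such $f$ the loss is $O(1/n^2)$ as soon as it is finite for one sample size.*

*Proof.* Let $D$ be the distance from $x^*$ to the nearest of the first $n$ agents, and $D'$ the distance to the nearest of the other $k$. By Lemma 1 the error is $\min\{D,D'\}$, and
$$\min\{D,D'\}\le\min\{D,r\}\cdot\max\{1,D'/r\}\le\frac{p(D)}{c}\cdot\max\{1,D'/r\}.$$
The first inequality holds because the middle term is at least $D$ when $D\le r$, and at least $D'$ otherwise. The second follows from (1), as $p$ is nondecreasing.

Square and take expectations, using the independence of $D$ and $D'$. Identity (3) gives $\mathbb E[p(D)^2]$, and $\mathbb E[\max\{1,D'/r\}^2]\le1+\mathcal L^P(k)/r^2$. ∎

If $f$ has finite variance, as Normal distributions do, we may take $k=1$.

### 4.2 The conditions are necessary

The upper bound is now complete. It remains to express finiteness of the loss in terms of $f$, and to check that no density with loss $O(1/n^2)$ has been missed.

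**Theorem 6.** *For a density $f$, we have $\mathcal L^P(n)=O(1/n^2)$ if and only if both of the following hold:*

*(A) $f$ is $(c,r)$-dense for some $c,r>0$;*

*(B) $\mathbb E_{z\sim f}|z|^\delta<\infty$ for some $\delta>0$.*

*Proof.* Translate so that $x^*=0$. This affects neither condition.

Assume (A) and (B), and take an integer $k\ge2/\delta$. A minimum is at most a geometric mean, so
$$\mathcal L^P(k)\le\mathbb E\prod_{i=1}^k|s_i|^{2/k}=\big(\mathbb E|z|^{2/k}\big)^k<\infty.$$
Theorem 5 now gives the rate.

Conversely, suppose $\mathcal L^P(n)\le K^2/n^2$ for all $n\ge n_0$, where $K>0$ and $n_0\ge1$. By Markov's inequality,
$$\Pr(|z|\ge t)^n=\Pr(D_n\ge t)\le\Big(\frac{K}{nt}\Big)^2\qquad(n\ge n_0,\ t>0). \tag{4}$$
Taking $n=n_0$ gives $\Pr(|z|\ge t)=O(t^{-2/n_0})$. Thus (B) holds for every positive $\delta<2/n_0$.

For (A), let $0<t\le K/n_0$ and $n=\lceil2K/t\rceil$, so that $n_0\le n\le3K/t$. By (4) and the union bound,
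$$\tfrac34\le\Pr(D_n<t)\le n\,p(t).$$
Hence $p(t)\ge t/(4K)$. ∎

Neither condition follows from symmetry together with positivity of $f$ near the median.

- Let $f(x)=|x|$ for $0<|x|\le1$, let $f(0)=1$, and let $f$ vanish elsewhere. Then $p(t)=t^2$ on $[0,1]$. Counting with one extra voter gives $\mathcal L^P(n)=\mathbb E[p(D_n)]=1/(n+1)$.
- Let $f(x)=\big(2(e+|x|)\ln^2(e+|x|)\big)^{-1}$ on $\mathbb R$. Then $\Pr(|z|\ge t)=1/\ln(e+t)$, so $\mathcal L^P(n)\ge t^2/\ln^n(e+t)$ for all $t>0$. The loss is infinite for every $n$.

Thus the phrase "any symmetric distribution" in [5, Theorem 4] cannot be read without restrictions. Theorem 5 covers every density for which the conclusion of that theorem is true.

## 5 Discussion and Related Work

| Assumptions on the density $f$ | $\mathcal L^P(n)=\mathcal L^{P+L}(n)$ | Result |
|---|---|---|
| Uniform on $[-1,1]$ | exactly $\frac{2}{(n+1)(n+2)}$ | Corollary 3 |
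| $(c,r)$-dense, supported within $r$ of $x^*$ | at most $\frac{2}{c^2(n+1)(n+2)}$ | Theorem 2 |
| (A) and (B) hold | $O(1/n^2)$ | Theorems 5 and 6 |
| (A) or (B) fails | not $O(1/n^2)$ | Theorem 6 |

*Table 1: Bounds on the loss. None of the general bounds requires symmetry.*

The model, the rate and the identification of the winner are due to Cohensius et al. [5]. Their estimate makes no essential use of symmetry either, so dropping that assumption is an observation rather than a new technique. Bielous and Meir [4] restate Lemma 1 for finite populations and interpret it as the choice of the median voter. Meir et al. [8] study the proxy-weighted median in the presence of fake voters, and Anshelevich et al. [1] choose the positions of the proxies instead of sampling them.

After Lemma 1, the problem concerns the distance to a nearest neighbor, a well-studied quantity [3]. The closest bound we know is that of Leluc et al. [7, Lemma 3], whose one-dimensional case gives $\mathbb E[D_n^2]\le2/(cn)^2$ on bounded spaces. Penrose and Yukich [10] study sums of nearest-neighbor distances, allowing unbounded support.

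The shortest standard argument we know in the bounded case is
$$\mathbb E[D_n^2]=\int_0^r2t\,(1-p(t))^n\,dt\le\int_0^\infty2t\,e^{-cnt}\,dt=\frac{2}{(cn)^2}.$$
This is already much shorter than the proof in [5]. It still uses the distribution of a minimum, the tail formula for moments, an exponential estimate and a Gamma integral. A variant transforms $D_n$ into a minimum of uniform variables and computes a Beta moment. Theorem 2 replaces all of these steps by the fact that all pairs are equally likely. Theorem 5 reuses the same count, with no separate estimate of the probability of a large error.

The counting device itself is classical. The value in (3) is the second moment of the minimum of $n$ independent uniform variables on $[0,1]$. Obtaining such values from the symmetry of a random ordering is the argument known as Bayes' billiards, after [2]. Expressing moments of the measure of a random set through extra points goes back to Robbins [11], and Devroye et al. [6] use two extra sample points for the second moment of the mass of a Voronoi cell. The link between condition (B) and finite moments of order statistics is also classical; see Sen [12]. Our contribution is to derive the proxy voting theorem from this count, for both bounded and unbounded support, and to identify the exact conditions under which it holds.

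The argument relies on the outcome being a single voter's favorite agent. It would be interesting to find a comparable count for the Mean mechanism, where the outcome generally depends on the weights of all the agents.
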